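# Trading Fusion Steps for Message Length in Consensus-Based Distributed Filtering: Limits on Grids and a Sharp Square Law on Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap between a consensus-based filter with $L$ fusion steps and the centralized Kalman filter is usually bounded through the second eigenvalue $\lambda_2$ of the weight matrix $\mathcal L$. This paper asks how much can be gained if the fusion iteration is kept and everything around it is redesigned. Each node may inject $m$ state-sized messages that are affine in its current measurement, and may process its last iterate arbitrarily. Consider a uniformly weighted grid of side $M$ with $M\ll L\ll M^2$, and let $\tau=\operatorname{tr}\mathcal L^{2L}$. For identical full-state sensors, every such filter has average error at least $(1-o(1))\tau/m$ times the centralized error, and this is attained when $m=o(\tau)$. When $m/\tau\to\beta$ and then $\beta\to\infty$, the optimal relative gap for the worst system is at least $\lambda_{m+1}^{2L(1+o(1))}$. An explicit filter attains this exponent on lines, and over 90% of it on planar grids. On a line the gap is therefore $\lambda_2^{2m^2L(1+o(1))}$ in this regime. For a fixed symmetric network and $L\to\infty$, the exact order is found under nondegeneracy conditions. On a sufficiently long line it is only $\lambda_2^{2mL}$.

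**Keywords:** Distributed filtering, Consensus, Lower bounds, Low-rank approximation

## 1 Introduction

In a sensor network without a fusion center, each node must estimate the state of a target from data relayed by its neighbors. A common design runs $L$ steps of average consensus between two samples. The averaged quantities may be measurements [2], information pairs [3,5], both of these [4], or outputs of local filters [6].

For consensus-on-measurement distributed filtering (CMDF), Qian *et al.* [1] proved that the steady-state gap to the centralized filter decays at least exponentially in $L$, at a rate given by the second largest eigenvalue modulus of $\mathcal L$. They left sharper bounds and better parameter choices for future work. Yang *et al.* [7] later improved the correction step by using the exact covariance of the fused noise. Earlier, Carli *et al.* [8] studied the joint choice of gain and consensus weights. Garin and Zampieri [9] showed that the error of plain averaging on grids is described by a trace of a power of $\mathcal L$.

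These works analyze particular algorithms. They do not say what the fusion iteration permits, or whether communication is better spent on more steps or on longer messages. The present paper studies both questions for filters with $m$ *channels*, that is, with messages of $m$ times the state dimension. The messages are affine in the current measurement, and only the last iterate is used. The contributions are the following.

1. A lower bound is proved for all such filters, on uniformly weighted grids of side $M$ with identical full-state sensors and $M\ll L\ll M^2$ (**Theorem 1**). It allows arbitrary gains, unlimited memory and nonlinear estimators.
2. A filter is constructed in the same regime (**Theorem 2**). With few channels it matches the lower bound, including the constant. With many channels it serves every system and sensor placement, and its worst-case exponent is asymptotically optimal on lines (**Corollary 1**). There, $m$ channels are worth $m^2$ times as many fusion steps.
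3. For a fixed symmetric network and $L\to\infty$, the optimal worst-case order is determined under two nondegeneracy conditions (**Theorem 3**). On a long line the factor $m^2$ drops to $m$, so the square law is invisible in the usual asymptotic analysis.

To the author's knowledge, neither the lower bound nor the square law has appeared before. Protocols that use intermediate iterates or change the iteration, such as [10,11], lie outside the class and can be faster.

The proofs reduce filtering to low-rank approximation of the entrywise reciprocal of $\mathcal L^L$. Several tools are borrowed. The correction step is that of [7]. The construction uses Cramér's exponential tilting and a lattice version of the positive features in [12]. The lower bound uses the principle that nearly diagonal matrices have high rank [15], and the Fourier argument of Li and Yau [13]. The monomial expansion behind Theorem 3 follows the flat-limit analysis of kernel matrices [14].

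Section 2 sets up the problem, Section 3 states the results, Section 4 evaluates them on a line, and Section 5 concludes. The longer proofs are in the appendices.

*Notation:* Matrix inequalities are in the semidefinite order. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The norm $\|Y\|_{(r)}$ is the Euclidean norm of the $r$ largest singular values of $Y$. For a block matrix, $Y^\circ$ is $Y$ with its diagonal blocks set to zero, and $Y_{\cdot j}$ is its $j$-th block column. The symbol $1\pm\delta$ stands for a number in $[1-\delta,1+\delta]$, and $\gamma(z)=e^{-|z|^2/2}$.

## 2 Preliminaries

### 2.1 Graph Theory

The network is a connected undirected graph with $N$ nodes. Its weight matrix $\mathcal L$ is symmetric and doubly stochastic, has positive diagonal, and has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. Put
$$W=\mathcal L^L,\qquad \tau=\operatorname{tr}\mathcal L^{2L}.$$

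The *grid* has nodes $\{1,\dots,M\}^D$, so $N=M^D$. Each nearest-neighbor edge has weight $\alpha\in(0,1/(2D))$, and node $i$ has self-weight $1-\alpha\deg(i)$. A *line* is a grid with $D=1$. The eigenvalues of the grid are
$$1-2\alpha\sum_{l=1}^D\big(1-\cos(\pi r_l/M)\big),\qquad r\in\{0,\dots,M-1\}^D. \tag{1}$$

### 2.2 Target System and Sensor Model

The state $x_k\in\mathbb R^n$ and the measurements, which start at $k=1$, satisfy
$$x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+v_{i,k}.$$
The initial state has a known Gaussian law. The noises are zero-mean white Gaussian with covariances $Q>0$ and $R_i>0$, independent of each other and of $x_0$. Let $S_i=C_i^\top R_i^{-1}C_i$ and $S=\sum_iS_i$. The centralized error covariances are
$$P_{k|k-1}=AP_{k-1|k-1}A^\top+Q,\qquad P_{k|k}=(P_{k|k-1}^{-1}+S)^{-1}. \tag{2}$$

### 2.3 Some Useful Lemmas

For a lattice $\Lambda\subset\mathbb R^D$ of covolume $|\Lambda|$, define
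$$\Lambda^\perp=\{\xi:\xi^\top s\in2\pi\mathbb Z\ \text{for all }s\in\Lambda\},\qquad \varepsilon(\Lambda)=\sum_{\xi\in\Lambda^\perp\setminus\{0\}}\gamma(\xi).$$
Poisson summation gives the first lemma.

**Lemma 1.** *For all $z\in\mathbb R^D$, one has $|\Lambda|(2\pi)^{-D/2}\sum_{s\in\Lambda}\gamma(z-s)=1\pm\varepsilon(\Lambda)$.*

The second lemma will account for each node's access to its own measurement.

**Lemma 2.** *Let $B,Y$ have $N\times N$ blocks of size $n\times n$, with $\operatorname{rank}B\le r$. For $0<\epsilon<1$,*
$$2\langle B^\circ,Y\rangle-\|B^\circ\|_F^2\le\frac{\|Y^\circ\|_{(r)}^2}{1-\epsilon}+\frac r\epsilon\max_j\|Y_{\cdot j}\|_F^2 .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $B$. At most $r/\epsilon$ indices $j$ have $\operatorname{tr}\Pi_{jj}>\epsilon$. Each of these block columns contributes at most $\|Y_{\cdot j}\|_F^2$ to the left side. Set them to zero and call the result $B'$.

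For every other $j$, the identity $B=\Pi B$ gives $\|B_{jj}\|_F^2\le\epsilon\|B_{\cdot j}\|_F^2$. These columns therefore contribute at most $2\langle B',Y^\circ\rangle-(1-\epsilon)\|B'\|_F^2$. Now use $\langle B',Y^\circ\rangle\le\|B'\|_F\|Y^\circ\|_{(r)}$ and maximize over $\|B'\|_F$. $\square$

### 2.4 Problem Formulation

Let $\mathcal Y_{k-1}$ denote all measurements in the network before time $k$. An *$m$-channel filter* has three stages.

1. Node $j$ forms $Z_{j,k}^{(0)}=H_{j,k}y_{j,k}+e_{j,k}\in\mathbb R^{mn}$, where $H_{j,k}$ and $e_{j,k}$ are any measurable functions of $\mathcal Y_{k-1}$.
2. The $L$ fusion steps deliver $Z_{i,k}^{(L)}=\sum_jW_{ij}Z_{j,k}^{(0)}$ to node $i$.
3. The estimate $\hat x_{i,k|k}$ is any measurable function of $Z_{i,k}^{(L)}$, $y_{i,k}$ and $\mathcal Y_{k-1}$.

Information matrices and prior estimates use no channel in this model. Hence CMDF and the linear filters of [3–7], run with the weights $\mathcal L$, are one-channel filters. Free access to $\mathcal Y_{k-1}$ strengthens the lower bounds, and the constructions do not use it.

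Let $\tilde P_{i,k|k}$ be the second-moment matrix of $x_k-\hat x_{i,k|k}$. The problem is to find how small the *relative gap*
$$\Delta_k=\frac1{nN}\sum_{i=1}^N\operatorname{tr}\big(P_{k|k}^{-1}\tilde P_{i,k|k}\big)-1$$
can be for given $m$ and $L$. All bounds below are uniform in $k\ge1$, so they also hold in steady state. The prediction gap studied in [1] is $A(\tilde P_{i,k|k}-P_{k|k})A^\top$.

## 3 Main Results

Two assumptions are used, each only where it is named.

**Assumption 1.** The network is a grid, and $D,\alpha,n$ are fixed. Moreover $M\to\infty$, $L/M\to\infty$ and $L/M^2\to0$.

**Assumption 2.** $C_i=I_n$ and $R_i=R_0$ for all $i$, and $A,Q,R_0$ are fixed.

Under Assumption 1, $L$ exceeds the diameter, as in [1], but $\lambda_2^L\to1$. Every measurement thus reaches every node, although consensus is far from complete. Assumption 2 supplies the hard instance.

### 3.1 Algorithm and Reduction to Matrix Approximation

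**Algorithm 1 (Multichannel CMDF).**

- *Input:* vectors $g_i,h_i\in\mathbb R^m$. Compute offline
$$a_{ij}=W_{ij}\,g_i^\top h_j,\qquad S_i'=\sum_ja_{ij}S_j,\qquad S_i''=\sum_ja_{ij}^2S_j.$$
- *Prediction:* each node performs the Kalman prediction, starting from the common prior.
- *Fusion:* run $L$ steps from $Z_{j,k}^{(0)}=h_j\otimes C_j^\top R_j^{-1}y_{j,k}$.
- *Correction:* node $i$ performs the Kalman update with the measurement $(g_i^\top\otimes I_n)Z_{i,k}^{(L)}$. Its observation matrix is $S_i'$ and its noise covariance is $S_i''$.

**Lemma 3.** *If $\max_j|a_{ij}-1|\le\epsilon<1$, then Algorithm 1 gives $\tilde P_{i,k|k}\le P_{k|k}/(1-\epsilon^2)$ for every system. Under Assumption 2, any weights with $\sum_ja_{ij}\ne0$ give*
$$\tilde P_{i,k|k}\le P_{k|k}/\eta_i,\qquad \eta_i=\frac{(\sum_ja_{ij})^2}{N\sum_ja_{ij}^2}.$$

*Proof.* The matrices $\tilde P_{i,k|k}$ obey (2) with $S$ replaced by $S_i'(S_i'')^\dagger S_i'$. Under Assumption 2 this matrix equals $\eta_iS$. In general, the range of $S_i'$ lies in that of $S_i''$. Expanding $(S_i'-S_i'')(S_i'')^\dagger(S_i'-S_i'')\ge0$ then yields
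$$S_i'(S_i'')^\dagger S_i'\ge2S_i'-S_i''=\sum_j\big(1-(1-a_{ij})^2\big)S_j\ge(1-\epsilon^2)S.$$
By induction in (2), replacing $S$ by a matrix at least $\eta S$, with $0<\eta\le1$, multiplies the covariances by at most $1/\eta$. $\square$

For the converse, define $\eta^*$ by
$$1-\eta^*=\inf_{\operatorname{rank}X\le mn}\ \frac1{nN^2}\sum_{i\ne j}\|I_n-W_{ij}X_{ij}\|_F^2, \tag{3}$$
where $X$ has blocks $X_{ij}\in\mathbb R^{n\times n}$.

**Lemma 4.** *Under Assumption 2, every $m$-channel filter satisfies*
$$1+\Delta_k\ge\frac{1+\zeta}{\eta^*+\zeta},\qquad \zeta=\frac1N\big\|R_0^{1/2}Q^{-1}R_0^{1/2}\big\|_2.$$

See Appendix A for the proof.

### 3.2 Performance Analysis on Grids

Lemmas 3 and 4 involve the reciprocals $1/W_{ij}$, so even the smallest entries of $W$ are needed to relative accuracy. Put
$$\sigma^2=2\alpha L,\qquad T=M/\sigma,\qquad K=\ln T,\qquad p_0=(2\pi\sigma^2)^{-D/2}.$$
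Under Assumption 1, both $\sigma$ and $T$ tend to infinity. Nodes $i$ and $j$ are identified with the points $u=(i-\frac12\mathbf 1)/\sigma$ and $w=(j-\frac12\mathbf 1)/\sigma$ of $[0,T]^D$. A node is *interior* if its distance from the boundary of this cube is at least $K$.

**Lemma 5.** *Under Assumption 1 there are $\delta=o(1)$ and a smooth function $F$ on $\mathbb R^D$ with the following properties. It is even in each coordinate, $F(0)=0$, and $(1-\delta)I\le\nabla^2F\le(1+\delta)I$. Uniformly in $i,j$,*
$$W_{ij}=(1+o(1))\,p_0\,e^{-F(w-u)}\,b(u,w),$$
*where*
$$b(u,w)=\prod_{l=1}^D\Big(1+e^{-2u_lw_l}+e^{-2(T-u_l)(T-w_l)}+e^{-2T(T+w_l-u_l)}+e^{-2T(T-w_l+u_l)}\Big). \tag{4}$$

The boundary factor satisfies $1\le b\le5^D$, and $b=1+o(1)$ when both nodes are interior. Evenness and the Hessian bounds imply
$$\partial_lF(z)=(1\pm\delta)z_l. \tag{5}$$

**Lemma 6.** *Under Assumption 1, $\tau\sim T^D/(4\pi)^{D/2}$. If $m/\tau\to\beta\in(0,\infty)$, then*
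$$\lambda_{m+1}^{2L}\to e^{-\kappa},\qquad \kappa=\big(\beta\,\Gamma(1+D/2)\big)^{2/D}.$$

Both lemmas are proved in Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, the following bounds hold uniformly over all $m$-channel filters.*

*(a) For any sequence $m\ge1$, one has $1+\Delta_k\ge(1-o(1))\,\tau/m$.*

*(b) If $m/\tau\to\beta\in(0,\infty)$, then $\Delta_k\ge\Psi(\beta)-o(1)$. Here*
$$\Psi(\beta)=\int_{[0,1]^D}2^Dt_1\cdots t_D\,\Pr\big\{|\Xi|^2>\kappa\,(t_1\cdots t_D)^{-2/D}\big\}\,dt>0,$$
*and $\Xi$ is a centered Gaussian vector with covariance $I_D/2$.*

See Appendix C for the proof.

**Remark 1.** The quantity $\tau$ is the factor by which plain averaging inflates the variance of independent, identically distributed noise, averaged over the nodes [9]. By part (a) with $m=1$, no gain design, covariance correction or use of past data improves this factor asymptotically under Assumptions 1 and 2.

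**Theorem 2.** *Under Assumption 1, Algorithm 1 achieves the following with nonnegative vectors $g_i,h_i$ that do not depend on the system.*

*(a) If $m/\tau\to0$ and Assumption 2 holds, then $1+\Delta_k\le(1+o(1))\,\tau/m$.*

*(b) Let $m/\tau\to\beta\in(0,\infty)$. Let $\Lambda$ be a fixed lattice with $|\Lambda|>(16\pi)^{D/2}/\beta$ and $\varepsilon(\Lambda)<1$. Then, uniformly over all systems and nodes,*
$$\tilde P_{i,k|k}\le\frac{1+o(1)}{1-\varepsilon(\Lambda)^2}\,P_{k|k}.$$

See Appendix D for the proof.

**Remark 2.** Plain fusion gives a node a window of width about $\sigma$ around itself. Weighting the messages exponentially in the sender's position shifts the windows of all nodes at once. Each channel supplies one shift, and together the shifted windows cover the network.

Let $\Delta^*=\sup\inf\limsup_k\Delta_k$. The supremum is over systems with state dimension $n$, and the infimum is over $m$-channel filters. Let $\rho_D$ be the largest density of a lattice sphere packing in $\mathbb R^D$. Thus $\rho_1=1$ and $\rho_2=\pi/\sqrt{12}>0.9$.

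**Corollary 1.** *Let Assumption 1 hold and let $\epsilon>0$. If $m/\tau\to\beta<\infty$, with $\beta$ sufficiently large in terms of $\epsilon$ and $D$, then eventually*
$$\rho_D^{2/D}-\epsilon\le\frac{\ln\Delta^*}{\ln\lambda_{m+1}^{2L}}\le1+\epsilon .$$
*On a line, for such $\beta$, eventually*
$$\lambda_2^{2m^2L(1+\epsilon)}\le\Delta^*\le\lambda_2^{2m^2L(1-\epsilon)}.$$

*Proof.* Restrict the integral defining $\Psi$ to $[1-\epsilon',1]^D$, with $\epsilon'$ arbitrarily small. This shows that $\Psi(\beta)\ge e^{-(1+o(1))\kappa}$ as $\beta\to\infty$.

For the upper bound, let $\Lambda^\perp$ be a densest packing lattice of covolume $(1-\epsilon')\beta(\pi/4)^{D/2}$. Since $|\Lambda||\Lambda^\perp|=(2\pi)^D$, the covolume condition of Theorem 2(b) holds. The length $r$ of a shortest nonzero vector of $\Lambda^\perp$ satisfies
$$\frac{\pi^{D/2}(r/2)^D}{\Gamma(1+D/2)}=\rho_D|\Lambda^\perp|,\qquad\text{so}\qquad r^2=\big((1-\epsilon')\rho_D\big)^{2/D}\kappa.$$
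As $\beta\to\infty$, one has $\varepsilon(\Lambda)^2=O(e^{-r^2})$. Theorems 1(b) and 2(b) and Lemma 6 give the first claim. On a line $m=o(M)$, so (1) gives $\ln\lambda_{m+1}\sim m^2\ln\lambda_2$. The second claim follows from the first with $\epsilon/2$. $\square$

### 3.3 Performance Analysis on Fixed Networks

Now fix any network as in Section 2.1, fix $m$, and let $L\to\infty$. Choose orthogonal eigenvectors $\varphi_1=\mathbf 1,\varphi_2,\dots,\varphi_N$ of $\mathcal L$ with $|\varphi_r|^2=N$. Each multi-index $\nu=(\nu_2,\dots,\nu_N)$ defines a *monomial*, the entrywise product $\varphi^\nu=\prod_r\varphi_r^{\nu_r}$. Its *weight* is $|\lambda^\nu|$, where $\lambda^\nu=\prod_r\lambda_r^{\nu_r}$.

List the monomials of positive weight in order of nonincreasing weight. Keep each one that is not in the span of those kept before it. Suppose that at least $m+1$ are kept. Call the first ones $\psi_0,\dots,\psi_m$, and their weights $\mu_0\ge\dots\ge\mu_m$.

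**Theorem 3.** *(a) Algorithm 1 can achieve $\tilde P_{i,k|k}\le(1+O(\mu_m^{2L}))P_{k|k}$, uniformly over all systems and nodes.*

*(b) Suppose that Assumption 2 and the following conditions hold.*

- *(i) Every other monomial of weight $t\ge\mu_m$ lies in the span of those $\psi_r$ with $\mu_r>t$.*
- *(ii) The matrix $[\psi_0,\dots,\psi_m]$ has two disjoint sets of $m+1$ linearly independent rows.*

*Then there is $c_0>0$ such that, for all large $L$, every $m$-channel filter has $\Delta_k\ge c_0\mu_m^{2L}$.*

*(c) On a line with $N$ sufficiently large in terms of $m$ and $\alpha$, conditions (i) and (ii) hold and $\mu_m=\lambda_2^m$.*

See Appendix E for the proof. Condition (i) holds automatically if the multi-indices of weight at least $\mu_m$ have distinct weights.

### 3.4 Discussion

Under Assumption 1, Theorems 1 and 2 show that order $N/L^{D/2}$ channels are necessary and sufficient for any fixed worst-case gap. The traffic per link and sample is then of order $mL\asymp T^{D-2}M^2$. Running one channel until consensus costs order $M^2$. Longer messages therefore save an unbounded factor on lines. They cost the same order on planar grids, and lose an unbounded factor when $D\ge3$.

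The construction requires knowledge of the network, and its weights have a large dynamic range. As in [1], messages are real numbers and links are noiseless.

## 4 Example

The following values come from the formulas above, and no simulation is involved. Take a line with $\alpha=1/4$, so that $\tau\sim N/\sqrt{2\pi L}$ and $\kappa=\pi\beta^2/4$. As $|\Lambda|$ decreases to its bound in Theorem 2(b), $\varepsilon(\Lambda)$ tends to $2\sum_{r\ge1}e^{-r^2\kappa/2}$.

| Limit of $m/\tau$ | Limiting relative gap | Applies to |
|---|---|---|
| $1/2$ | at least $1$ | every filter, under Assumption 2 |
| $2$ | at most $0.22$ | Algorithm 1, every system |
| $3$ | at most $0.0035$ | Algorithm 1, every system |
| $4$ | at most $1.4\times10^{-5}$ | Algorithm 1, every system |

With $L\asymp N^{6/5}$, the last row needs order $N^{8/5}$ scalars per link and sample. Under Assumption 2, every one-channel filter with that many fusion steps has a gap of order at least $N^{1/5}$.

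## 5 Conclusion

For uniformly weighted grids with $M\ll L\ll M^2$, the number of channels needed for a prescribed worst-case accuracy has been determined up to a constant factor. The bounds are asymptotically exact for few channels and identical sensors. On lines they are also exact in the exponent when $m/\tau$ is large, and the second eigenvalue is then replaced by the $(m+1)$-th. For $D\ge2$ the two exponents differ by the factor $\rho_D^{2/D}$, and it remains open whether this factor is necessary.

## Appendix A. Proof of Lemma 4

After a change of coordinates, $R_0=I$. Condition on $\mathcal Y_{k-1}$. Then $H_{j,k}$ and $e_{j,k}$ are fixed, and $x_k$ is Gaussian with covariance $P_{k|k-1}\ge Q$. The stacked measurement is $y=Jx_k+v$, with $J=\mathbf 1\otimes I_n$.

The data $(Z_{i,k}^{(L)},y_{i,k})$ are an affine function of $y$. They are equivalent to $\Pi_iy$, where $\Pi_i$ is the orthogonal projection onto the row space of its linear part. The conditional error matrix of any estimator is therefore at least
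$$(P_{k|k-1}^{-1}+NE_i)^{-1},\qquad E_i=J^\top\Pi_iJ/N,\qquad 0\le E_i\le I.$$

There is a matrix $G_i\in\mathbb R^{n\times mn}$ such that the $j$-th block of $J^\top\Pi_i$ is $W_{ij}G_iH_{j,k}$ for all $j\ne i$. Hence
$$N\operatorname{tr}(I-E_i)=\|J^\top-J^\top\Pi_i\|_F^2\ge\sum_{j\ne i}\|I-W_{ij}G_iH_{j,k}\|_F^2.$$
The block matrix $[G_iH_{j,k}]$ has rank at most $mn$. By (3), the mean of the $nN$ eigenvalues of $E_1,\dots,E_N$ is at most $\eta^*$.

With $U=P_{k|k-1}^{-1}/N\le\zeta I$, one has
$$\operatorname{tr}\big(P_{k|k}^{-1}(P_{k|k-1}^{-1}+NE_i)^{-1}\big)=n+\operatorname{tr}\big((I-E_i)(U+E_i)^{-1}\big)\ge(1+\zeta)\operatorname{tr}(\zeta I+E_i)^{-1}.$$
Average over $i$, apply Jensen's inequality to the eigenvalues, and take expectations. $\square$

## Appendix B. Proofs of Lemmas 5 and 6

*The free walk.* Consider the walk on $\mathbb Z^D$ that moves to each neighbor with probability $\alpha$ and otherwise stays. Let $p(z)$ be the probability that its displacement after $L$ steps is $\sigma z$. Folding $\mathbb Z^D$ onto the grid by reflections maps this walk to the chain $\mathcal L$. Hence
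$$W_{ij}=\sum_{w'}p(w'-u),\qquad w_l'\in\pm w_l+2T\mathbb Z. \tag{6}$$

Let $\Phi(\theta)=\ln(1-2D\alpha+2\alpha\sum_l\cosh\theta_l)$. Its Legendre transform $\Phi^*$ is smooth near $0$ and even in each coordinate, with $\Phi^*(0)=0$ and $\nabla^2\Phi^*(0)=I/(2\alpha)$. Since $\sigma T/L=M/L\to0$, the function $F_0(z)=L\Phi^*(\sigma z/L)$ has Hessian $I+o(1)$ on $[-4T,4T]^D$.

Fix a smooth cutoff $\chi$, even in each coordinate, equal to $1$ on $[-3,3]^D$ and supported in $[-4,4]^D$. Set
$$F(z)=\tfrac12|z|^2+\chi(z/T)\big(F_0(z)-\tfrac12|z|^2\big).$$
On $[-4T,4T]^D$, the last bracket is $o(T^2)$, its gradient is $o(T)$, and its Hessian is $o(1)$. So $F$ has the stated symmetry and Hessian bounds.

*Tilting.* For $z\in[-3T,3T]^D$, tilt the step law exponentially by $\theta=\nabla F(z)/\sigma=o(1)$. The tilted $L$-step displacement has mean $\sigma z$. A tilted step is bounded and has covariance $2\alpha I+o(1)$. It gives probability bounded below to $0$ and to every unit vector. Its characteristic function therefore has modulus at most $e^{-c_1|t|^2}$ on $[-\pi,\pi]^D$, with $c_1>0$ fixed.

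By Fourier inversion and dominated convergence, the tilted probability of $\sigma z'$ is $p_0(\gamma(z'-z)+o(1))$, uniformly in $z$ and in $z'\in\sigma^{-1}\mathbb Z^D$. Undoing the tilt gives
$$p(z')=p_0\,e^{-F(z)-\nabla F(z)^\top(z'-z)}\big(\gamma(z'-z)+o(1)\big). \tag{7}$$

*Near images.* Every image in (6) has $|w_l'-u_l|\ge|w_l-u_l|$ for all $l$. By (5) and evenness,
$$F(w'-u)-F(w-u)=(1\pm\delta)\tfrac12\big(|w'-u|^2-|w-u|^2\big).$$
For the $5^D$ images in $[-2T,3T]^D$, use (7) with $z=z'=w'-u$. Since $\sup_{t\ge0}|e^{-(1\pm\delta)t}-e^{-t}|=O(\delta)$, they contribute $(1+o(1))p_0e^{-F(w-u)}b(u,w)$.

*Far images.* For any other image, put $z_l'=|w_l'-u_l|$ and $z_l=\min(z_l',2T)$. Some $z_l$ equals $2T$, so $F(z)\ge F(w-u)+T^2$ for large $M$. By (5) and (7), this image contributes
$$O\big(p_0e^{-F(w-u)}e^{-T^2}e^{-T\|z'-z\|_1}\big).$$
The last factor has bounded sum over all images. This proves Lemma 5.

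*Spectrum.* By Lemma 5, $\sum_jW_{ij}^2=O(\sigma^{-D})$ for every $i$. For nodes at distance at least $2K$ from the boundary, the sum is $(1+o(1))(4\pi\sigma^2)^{-D/2}$. Summing over $i$ gives the formula for $\tau$.

For fixed $t>0$, (1) shows that the eigenvalues above $e^{-t^2/(2L)}$ correspond to $\pi|r|/T\le t+o(1)$. Counting lattice points in the positive orthant gives $(1+o(1))\tau t^D/\Gamma(1+D/2)$ of them. Comparing this count with $m$ proves Lemma 6. $\square$

## Appendix C. Proof of Theorem 1

The idea is to rescale the rows and columns of $[1/W_{ij}]$ so that it concentrates near an antidiagonal $u+w=c$, and then to average over $c$.

*Step 1: rescaling.* Let $\operatorname{rank}X\le mn$, and write $a_{ij}=W_{ij}X_{ij}$. For $c\in\sigma^{-1}\mathbb Z^D$, set
$$G_{ij}^c=\frac{p_0\,e^{-F(c-2u)/2}\,e^{-F(2w-c)/2}}{W_{ij}},\qquad B_{ij}^c=G_{ij}^ca_{ij}.$$
The matrix $B^c$ is a row and column scaling of $X$, so its rank is at most $mn$. The midpoint of $c-2u$ and $2w-c$ is $w-u$. Lemma 5 therefore gives
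$$G_{ij}^c=\frac{1+o(1)}{b(u,w)}\,e^{-(1\pm\delta)|u+w-c|^2/2}.$$
In particular, there is $\Theta\sim\pi^{D/2}\sigma^D$ with $\sum_c(G_{ij}^c)^2\le\Theta$ for all $i,j$.

Fix a continuous, compactly supported $f\ge0$ with $\int f\gamma=\pi^{D/2}$. Define
$$q_{ij}=\frac{\Theta}{\sum_cG_{ij}^cf(u+w-c)}=(1+o(1))\,b(u,w),$$
and the $N\times N$ matrices $Y_0^c=[f(u+w-c)]$ and $Y^c=[q_{ij}f(u+w-c)]$. By construction,
$$\Theta\sum_{i\ne j}\big(2\operatorname{tr}a_{ij}-\|a_{ij}\|_F^2\big)\le\sum_c\Big(2\langle(B^c)^\circ,Y^c\otimes I_n\rangle-\|(B^c)^\circ\|_F^2\Big). \tag{8}$$

Terms with $Y^c=0$ are nonpositive and can be dropped. This leaves $(1+o(1))2^DN$ values of $c$, all within $O(1)$ of $[0,2T]^D$. The columns of $Y^c$ have squared norm $O(\sigma^D)$. By Lemma 2 with $\epsilon=\sigma^{-D/2}$, each remaining term is at most
$$(1+o(1))\,n\,\|(Y^c)^\circ\|_{(m)}^2+O(m\sigma^{3D/2}). \tag{9}$$

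*Step 2: removing the boundary factor.* Schur's test bounds the squared spectral norm by the product of the largest absolute row and column sums. It shows that $Y_0^c$ and $(Y^c)^\circ$ have spectral norm $O(\sigma^D)$.

All but $o(N)$ of the remaining $c$ lie in $[2\sqrt T,2T-2\sqrt T]^D$. For these,
$$\|(Y^c)^\circ-Y_0^c\|_2=o(\sigma^D). \tag{10}$$
To see this, note that nonzero entries have $\sqrt T\le u_l+w_l\le2T-\sqrt T$, and split the difference into three parts.

- The diagonal has norm $O(1)$.
- If both nodes are at distance at least $T^{-1/4}$ from the boundary, (4) gives $q_{ij}=1+o(1)$. These entries contribute $o(\sigma^D)$.
- The rows within $T^{-1/4}$ of the boundary form a matrix with row sums $O(\sigma^D)$ and column sums $O(\sigma^DT^{-1/4}+\sigma^{D-1})$. Its norm is $o(\sigma^D)$. The corresponding columns are treated in the same way.

Combine (3) with (8)–(10), using $\|\cdot\|_{(m)}\le\sqrt m\|\cdot\|_2$ and $\tau\asymp N/\sigma^D$. The pairs $i=j$ omitted in (3) add $1/N=o(1/\tau)$. The result is
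$$\eta^*\le\frac1{\pi^{D/2}\sigma^DN^2}\sum_c\|Y_0^c\|_{(m)}^2+o(m/\tau). \tag{11}$$

*Step 3: part (a).* Given $\epsilon>0$, take $f$ supported so near $0$ that $\int f\le(1+\epsilon)\pi^{D/2}$. Schur's test gives $\|Y_0^c\|_2\le(1+\epsilon+o(1))\pi^{D/2}\sigma^D$. By (11) and Lemma 6,
$$\eta^*\le\big((1+\epsilon)^2+o(1)\big)\,m/\tau.$$
Since $\zeta=O(1/N)=o(1/\tau)$ and $\epsilon$ is arbitrary, Lemma 4 proves (a).

*Step 4: part (b).* The matrix $Y_0^c$ has at most $\sigma^DV_c$ nonzero rows, where
$$V_c=\prod_l\big(T-|c_l-T|+C_f\big)$$
and the constant $C_f$ depends only on $f$. Let $\phi_1,\phi_2,\dots$ be the left singular vectors for its at most $m$ largest nonzero singular values. They are supported on these rows. On $[-\pi\sigma,\pi\sigma]^D$, define
$$\hat f_\sigma(\xi)=\sigma^{-D}\sum_{z\in\sigma^{-1}\mathbb Z^D}f(z)e^{-\mathrm i\xi^\top z},\qquad \varrho(\xi)=\frac1{\sigma^DV_c}\sum_r\Big|\sum_u\phi_r(u)e^{-\mathrm i\xi^\top u}\Big|^2,$$
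and extend both by zero.

Bessel's inequality gives $0\le\varrho\le1$, and Parseval's identity gives $\int\varrho\le(2\pi)^Dm/V_c$. Extend the column index $w$ to its whole lattice and apply Parseval's identity again. This yields
$$\|Y_0^c\|_{(m)}^2\le\sigma^{2D}V_c\,(2\pi)^{-D}\int|\hat f_\sigma|^2\varrho .$$

The functions $\hat f_\sigma$ converge pointwise to the Fourier transform of $f$, and their $L^2$ norms converge to its norm. Hence they converge in $L^2$. Choose $f$ close to $\gamma$ in $L^2$. Then $(2\pi)^{-D}|\hat f_\sigma|^2$ is eventually within $\epsilon\pi^{D/2}$ of $e^{-|\xi|^2}$ in $L^1$.

Under the two constraints on $\varrho$, the integral $\int e^{-|\xi|^2}\varrho$ is largest for the indicator of the centered ball of volume $(2\pi)^Dm/V_c$. Therefore
$$\|Y_0^c\|_{(m)}^2\le\pi^{D/2}\sigma^{2D}V_c\Big(\Pr\big\{|\Xi|^2\le(\kappa+o(1))(T^D/V_c)^{2/D}\big\}+\epsilon\Big).$$
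Insert this into (11) and put $t_l=1-|c_l/T-1|$. The sum is a Riemann sum, and it gives $\eta^*\le1-\Psi(\beta)+\epsilon+o(1)$. Lemma 4 proves (b). $\square$

## Appendix D. Proof of Theorem 2

*Part (a).* Fix a spacing $d>0$, and choose the integer $r\ge0$ with $(2r+1)^D\le m<(2r+3)^D$. Then $r=o(T)$. Index the channels by a set $\Sigma$ of $m$ points with
$$d\{-r,\dots,r\}^D\subset\Sigma\subset d\{-r-1,\dots,r+1\}^D.$$
Let $\Sigma_u=\{s\in\Sigma:u+s\in[0,T]^D\}$. For large $M$, every node has $|\Sigma_u|\ge(r+1)^D\ge3^{-D}m$. Take the components
$$h_s(w)=e^{F(s)+\nabla F(s)^\top(w-s)},\qquad g_s(u)=p_0^{-1}e^{-\nabla F(s)^\top u}\,\mathbf 1\{s\in\Sigma_u\}.$$
Lemma 5 and Taylor's theorem give
$$a_{ij}=(1+o(1))\,b(u,w)\sum_{s\in\Sigma_u}e^{-(1\pm\delta)|w-u-s|^2/2}.$$

These weights are bounded, and $\sum_ja_{ij}$ is at least a constant times $m\sigma^D$. Thus $1/\eta_i=O(\tau/m)$ at every node.

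All but $o(N)$ nodes are at distance at least $d(r+1)+2K$ from the boundary. For these, $\Sigma_u=\Sigma$, and the non-interior $j$ contribute $o(m\sigma^D)$ to both sums below. Gaussian integration gives
$$\sum_ja_{ij}\sim m(2\pi)^{D/2}\sigma^D,\qquad \sum_ja_{ij}^2\le(1+o(1))\,m\pi^{D/2}\sigma^D\vartheta_d,$$
where $\vartheta_d=\sum_{s\in d\mathbb Z^D}e^{-|s|^2/4}$. Hence $N^{-1}\sum_i1/\eta_i\le(\vartheta_d+o(1))\tau/m$. Since $\vartheta_d\to1$ as $d\to\infty$, letting $d$ grow slowly enough and applying Lemma 3 proves (a).

*Part (b).* By Lemma 3, it suffices to achieve $\max_{i,j}|a_{ij}-1|\le\varepsilon(\Lambda)+o(1)$. The pairs $(i,j)$ will be partitioned into products of a row set and a column set. Each product receives its own channels, whose components vanish outside its rows and columns.

*Step 1: a basic factorization.* For a diagonal matrix $\Omega\ge I$, put
$$\phi_w(u)=F(w-u)+\tfrac12u^\top(\Omega^2-I)u,\qquad z(u,w)=\Omega^{-1}\nabla\phi_w(u).$$
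The Hessian of $\phi_w$ lies between $(1-\delta)\Omega^2$ and $(1+\delta)\Omega^2$. Taylor's theorem for its Legendre transform $\phi_w^*$ at $\nabla\phi_w(u)$ gives
$$\phi_w(u)+\phi_w^*(\Omega s)-u^\top\Omega s=(1\pm2\delta)\tfrac12|s-z(u,w)|^2.$$

Fix a lattice $\Lambda'$ and a box containing $z(u,w)$ for all pairs under consideration. Use one channel for each $s\in\Lambda'$ within distance $K$ of the box, with
$$g_s(u)=\frac{|\Lambda'|}{(2\pi)^{D/2}p_0}\,e^{u^\top\Omega s-u^\top(\Omega^2-I)u/2},\qquad h_s(w)=e^{-\phi_w^*(\Omega s)}.$$
Since $\delta\to0$ and $K\to\infty$, Lemmas 1 and 5 give, uniformly,
$$W_{ij}\sum_sg_s(u)h_s(w)=b(u,w)\big(1\pm\varepsilon(\Lambda')\big)+o(1). \tag{12}$$

*Step 2: interior rows and interior columns.* Take $\Omega=I$ and $\Lambda'=\Lambda$. Here $b=1+o(1)$, so (12) has the required accuracy. By (5), $|z_l|\le(1+\delta)T$. The number of channels is
$$(1+o(1))\frac{(2T)^D}{|\Lambda|}=(1+o(1))\frac{(16\pi)^{D/2}}{|\Lambda|}\,\tau.$$
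A positive fraction of the $m$ channels is left over. It remains to cover the other pairs with $o(T^D)$ channels.

*Step 3: non-interior rows and all columns.* Assign each such row to one face within distance $K$. By symmetry, consider the face $u_1=0$. Take $\Omega=\operatorname{diag}(\sqrt T,1,\dots,1)$. Then $z_1=O(K\sqrt T)$, and the other coordinates of $z$ are $O(T)$. So (12) needs $O(KT^{D-1/2})$ channels for any fixed lattice $\Lambda'$, however fine.

Next the factor $b$ is removed. Each exponential in (4) has the form $e^{-t(u_l)}$, where $t$ is affine and nonnegative on $[0,T]$ and $|t'|\le2T$. Nonnegativity implies $t(u_l)\ge|t'|\min(u_l,T-u_l)$. Thus, uniformly in $w$,
$$|\partial b/\partial u_l|=O\Big(\min\Big\{T,\frac1{\min(u_l,T-u_l)}\Big\}\Big).$$
The right side has integral $O(K)$ over $[0,T]$. For fixed $\epsilon>0$, the rows can therefore be split into $O(K^D)$ classes such that $|b(u,w)-b(\bar u,w)|\le\epsilon$ for all $w$ and all $u,\bar u$ in one class.

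Give each class its own copy of the channels, and divide $h_s(w)$ by $b(\bar u,w)$ for a representative $\bar u$. Since $b\ge1$, taking $\epsilon$ small and $\Lambda'$ fine makes the error less than $\varepsilon(\Lambda)$. This uses $O(K^{D+1}T^{D-1/2})=o(T^D)$ channels.

*Step 4: interior rows and non-interior columns.* Since $W$ is symmetric, transpose the factorization of Step 3 and restrict it to interior rows. $\square$

## Appendix E. Proof of Theorem 3

One has $NW=\mathbf 1\mathbf 1^\top+\sum_{r\ge2}\lambda_r^L\varphi_r\varphi_r^\top$. Expand the reciprocal of each entry as a geometric series. Truncating at a sufficiently high fixed degree leaves a remainder $o(\mu_m^L)$. Hence
$$\Big[\frac1{NW_{ij}}\Big]=\sum_{\nu:\,|\lambda^\nu|\ge\mu_m}d_\nu(\lambda^\nu)^L\,\varphi^\nu(\varphi^\nu)^\top+o(\mu_m^L), \tag{13}$$
where the sum is finite and $d_\nu=(-1)^{|\nu|}|\nu|!/\nu!\ne0$.

(a) The monomials of weight greater than $\mu_m$ lie in the span of $\psi_0,\dots,\psi_{m-1}$. Their terms in (13) therefore sum to a matrix of rank at most $m$. Factor $N$ times this matrix as $[g_i^\top h_j]$. Then $a_{ij}=1+O(\mu_m^L)$, and Lemma 3 applies.

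(b) Let $V=[\psi_0,\dots,\psi_m]$. By (i), the sum in (13) equals $VBV^\top$ for a square matrix $B$. The monomial $\psi_s$ contributes to $B_{ss}$ a term whose modulus is a nonzero constant times $\mu_s^L$. Every other monomial contributes $o(\mu_s^L)$ to column $s$. Thus $B$ equals $I+o(1)$ times a diagonal matrix with entries of exact orders $\mu_s^L$. Its least singular value is at least a constant times $\mu_m^L$.

Restrict (13) to rows from one set in (ii) and columns from the other. This submatrix contains no pair $i=j$, and its least singular value is also at least a constant times $\mu_m^L$. Its Kronecker product with $I_n$ has size $(m+1)n$, so it is at least that far from every matrix of rank at most $mn$. Since $NW_{ij}\to1$, (3) shows that $1-\eta^*$ is at least a constant times $\mu_m^{2L}$. Lemma 4 gives $\Delta_k\ge(1-\eta^*)/(1+\zeta)$.

(c) On a line, $\varphi_{r+1}(i)=\sqrt2\cos(\pi r(i-\frac12)/N)$ for $r\ge1$. This is a polynomial of degree $r$ in $\varphi_2(i)$, and the entries of $\varphi_2$ are distinct. By (1), $\ln\lambda_{r+1}/\ln\lambda_2\to r^2$ for fixed $r$ as $N\to\infty$. The eigenvalues decrease in $r$ and exceed $1-4\alpha>-1$. For large $N$, it follows that
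$$|\lambda_{r+1}|<\lambda_2^{\min(r,m)}\qquad\text{for all }r\ge2.$$

Consider a monomial involving an eigenvector other than $\varphi_2$, and let $s$ be its degree as a polynomial in $\varphi_2$. Its weight is less than $\lambda_2^{\min(s,m)}$. If this weight is at least $\lambda_2^m$, then $s<m$. The monomial is then a combination of $\mathbf 1,\varphi_2,\dots,\varphi_2^s$, all of strictly larger weight. Hence $\psi_r=\varphi_2^r$, $\mu_m=\lambda_2^m$, and (i) holds. Finally, $V$ is a Vandermonde matrix, so (ii) holds when $N\ge2m+2$. $\square$
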